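\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\tE{\widetilde{\mathbb E}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\id{{\rm I}}
\def\de{{\rm d}}
\def\tr{{\rm tr}\,}
\def\val{{\rm val}}
\def\Inf{{\rm Inf}}
\def\SOS{{\sf SOS}}
\def\psd{{\mathbb S}_+}
\def\cK{{\mathcal K}}
\def\cG{{\mathcal G}}
\def\cE{{\mathcal E}}
\def\cV{{\mathcal V}}
\def\cA{{\mathcal A}}
\def\one{{\mathbf 1}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bG{{\mathbf G}}
\def\bK{{\mathbf K}}
\def\bM{{\mathbf M}}
\def\bN{{\mathbf N}}
\def\bO{{\mathbf O}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bU{{\mathbf U}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\def\bc{{\mathbf c}}
\def\be{{\mathbf e}}
\def\bg{{\mathbf g}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
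\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bLambda{{\mathbf \Lambda}}
\def\hbSigma{\widehat{\mathbf \Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Sparse Problems on Kernel Random Matrices:\\
Semidefinite Size Lower Bounds via Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance thresholding looks for $s$ correlated variables among $p$ by applying a nonlinear kernel
to the sample covariance and computing one eigenvalue. We ask what can be gained from another kernel,
followed by an arbitrary semidefinite relaxation of size $R\ge p$ whose feasible region does not
depend on the data.

We prove a lower bound for every model with i.i.d.\ columns and every polynomially bounded objective
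that is a sum of functions of a few columns each. Let $L=\log(p/s^2)$ and assume $L\ge C\log\log R$.
Suppose that a solution can be planted so that any $l\le C(\log R)/L$ of its columns have a likelihood
ratio with second moment at most $e^{Ll/2}$. Then, with high probability, a relaxation of size $R$
fails to certify that pure noise contains no solution.

For $s\le p^{1/2-\delta}$ this has three consequences. First, in the graph obtained by thresholding a
Gaussian sample covariance at zero, with any sample size $n\ge p^{\Omega(1)}$, excluding cliques of
size $s$ with margin $1/R$ requires $R\ge p^{\Omega(\log p/\log\log p)}$. In $G(p,1/2)$ it requires
$R\ge p^{\Omega(\log p)}$. Second, for $n\ge \log R$, no bounded kernel allows a relaxation to exclude
a spike of strength below a small multiple of $s\log p/\sqrt{n\log R}$. Third, for sub-Gaussian noise
and $p^2\le R\le e^{\min(n,sL)}$, this quantity is the exact order of the best bound on the sparse
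eigenvalue that size $R$ can certify. When $L=o(\log p)$ our bounds do not match the known upper bounds.
\end{abstract}

\section{Introduction}

Consider a data matrix $\bX\in\reals^{n\times p}$ from the spiked covariance model \cite{JL09}.
Its columns are
\begin{align}
\bz_j=\sqrt{\beta}\,v_j\,\bu+\bg_j\,,\qquad j\in[p]\,,\label{eq:model}
\end{align}
where $\bu,\bg_1,\dots,\bg_p\sim\normal(0,\id_n)$ are independent and $\bv$ is a unit vector with $s$
non-zero entries. We write $\hbSigma=\bX^{\sT}\bX/n-\id_p$ and
\begin{align}
L\equiv\log(p/s^2)\,.
\end{align}
Take $\beta$ to be a constant for the moment. The diagonal of $\hbSigma$ reveals the support of a flat
spike up to $s\asymp\sqrt{n/\log p}$ \cite{JL09,AW09}. Krauthgamer, Nadler and Vilenchik \cite{KNV15}
suggested thresholding all the entries instead. Deshpande and Montanari \cite{DM16} analyzed soft
thresholding $\eta$ at a level $\tau/\sqrt n$ with $\tau\asymp\sqrt L$. For $s^2<\min(n,p/e)$ and
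$n\gtrsim\log p$ they showed
\begin{align}
\big\|\eta(\hbSigma)-\beta\bv\bv^{\sT}\big\|_{op}\lesssim s\sqrt{L/n}\,.\label{eq:DM}
\end{align}
This reaches $s\asymp\sqrt n$ when $p\asymp n$. When $p\ge n^{1+\delta}$ we have $L\asymp\log p$, and
the guarantee returns to $\sqrt{n/\log p}$.

Covariance thresholding also produces a certificate. Every $s$-sparse unit vector $\by$ satisfies
$\<\by,\hbSigma\by\>\le\|\eta(\hbSigma)\|_{op}+s\tau/\sqrt n$, and this inequality is a dual solution
of the semidefinite program (SDP) of \cite{dEGJL07}. There are thus two natural ways to improve the
method. One can change the kernel $\eta$, as in \cite{FMR24}, and one can use a larger SDP. The
known limitations of these ideas are of two kinds.
\begin{description}
\item[For the sum-of-squares hierarchy,] lower bounds were proved at degree four by Ma and Wigderson
\cite{MW15} and at high degree by Potechin and Rajendran \cite{PR20}, following the planted clique
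bound of \cite{BHK19}. They concern the linear kernel. For constant $\beta$ they require $s$ to exceed
$\sqrt n$ by a polylogarithmic or a polynomial factor, so they do not reach the range between
$\sqrt{n/\log p}$ and $\sqrt n$.
\item[For arbitrary relaxations,] size lower bounds are known for worst-case constraint satisfaction.
This holds for linear programs \cite{CLRS16,KMR17} and for SDPs \cite{LRS15,KL26}. Random constraint
satisfaction has been treated for linear programs \cite{BCR20}. The entries of a kernel matrix such as
$\eta(\hbSigma)$ are nonlinear in the data and dependent, and these results do not apply to it.
\end{description}
Hardness of sparse PCA conditional on the planted clique conjecture goes back to \cite{BR13}. We
are interested in an unconditional answer to the following question.
\begin{quote}
\emph{Can some kernel, followed by some semidefinite relaxation of polynomial size, certify much
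more than covariance thresholding does?}
\end{quote}

We show that it cannot when $s\le p^{1/2-\delta}$, for relaxations whose feasible region does not
depend on the data. The reason is not special to the Gaussian model. Our main theorem applies to any
distribution of i.i.d.\ columns and any objective built from functions of a few columns, and it
reduces an SDP size lower bound to a second moment calculation. In particular it gives
superpolynomial size bounds for excluding cliques of size $p^{1/2-\delta}$, both in random geometric
graphs of any polynomial dimension and in $G(p,1/2)$. We know of no earlier published bound for
general SDPs in either model. The argument has three steps.
\begin{enumerate}
\item Average the dual solution over all columns outside a random subset $I$. The result is still a
certificate for the supports contained in $I$.
\item Approximate it, to accuracy $1/{\rm poly}(R)$, by a sum of squares of functions that are
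built from few columns of $I$ at a time.
\item Plant a solution inside $I$ and evaluate these squares on the planted data.
\end{enumerate}

Section \ref{sec:main} contains the definitions and the results. Section \ref{sec:strategy} explains
the proof and its relation to earlier work, and Section \ref{sec:scope} describes what the results do
not cover. The proofs occupy Sections \ref{sec:prelim} to \ref{sec:applications}.

\section{Relaxations and main results}\label{sec:main}

Throughout, $S$ denotes a subset of $[p]$ of size $s$, $\one_S$ is its indicator vector, and $\psd^R$
is the cone of $R\times R$ positive semidefinite matrices.

\begin{definition}
A \emph{relaxation of size $R$} is a set $\cK=\cA(\cV\cap\psd^R)\subseteq\reals^{p\times p}$ that
contains $\one_S\one_S^{\sT}$ for every $S$. Here $\cV$ is an affine subspace and $\cA$ is an affine
map. Its value on a matrix $\bA$ is $\val_{\cK}(\bA)=\sup_{\bM\in\cK}\<\bA,\bM\>$.
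\end{definition}

The set $\cK$ may depend on all the parameters and on the law of the data, but not on their
realization. It need not be symmetric or efficiently constructible. Any SDP relaxation of the set of
$s$-sparse unit vectors, lifted to matrices and multiplied by $s$, is an example. The degree-$D$
sum-of-squares relaxation has size $p^{O(D)}$.

\subsection{A general lower bound}

Let $\bz=(\bz_1,\dots,\bz_p)$ be i.i.d.\ with law $\mu$ on a measurable space $\Omega$. We call the
$\bz_j$ columns. For each $S$ we are given a function $F_S(\bz_S)$, and the task is to prove that
$F_S\ge 0$ for all $S$. The standard example is $F_S=b-\<\bA,\one_S\one_S^{\sT}\>$ with
$A_{ij}=f(\bz_i,\bz_j)$.

\begin{definition}
The family $(F_S)$ has a \emph{certificate of size $R$} on an event $\cG\subseteq\Omega^p$ if there
are matrices $\bP_S\in\psd^R$ and a measurable map $\bQ:\cG\to\psd^R$ such that
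\begin{align}
F_S(\bz_S)=\<\bQ(\bz),\bP_S\>\qquad\mbox{for all $\bz\in\cG$ and all $S$.}\label{eq:cert}
\end{align}
\end{definition}

In the standard example, a relaxation of size $R$ gives a certificate of size $R+1$ on the event
$\{\val_{\cK}(\bA)\le b\}$, see Lemma \ref{lem:duality}.

Let $\nu$ be a law on $\Omega^S$ and let $\nu|_T$ be its marginal on $T\subseteq S$. Define
\begin{align}
\chi_T(\nu)\equiv\int\Big(\frac{\de\nu|_T}{\de\mu^{\otimes T}}\Big)^2\,\de\mu^{\otimes T}\,,
\end{align}
with $\chi_T(\nu)=\infty$ if there is no density. We use two assumptions.
\begin{enumerate}
\item[{\sf A1}] Each $F_S$ takes values in $[-R,R]$ and is a finite sum of bounded measurable
functions of at most $q$ columns each.
\item[{\sf A2}] For each $S$ there is a law $\nu_S$ on $\Omega^S$ with $\nu_S(F_S\le-1)\ge1/2$ and
$\chi_T(\nu_S)\le e^{L|T|/2}$ for all $T\subseteq S$ with $|T|\le m$.
\end{enumerate}

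\begin{theorem}\label{thm:general}
For every $q\ge1$ there is a constant $C_*=C_*(q)$ with the following property. Let $R\ge p\ge16$ and
$L\ge C_*\log\log R$. Assume {\sf A1}, and assume {\sf A2} with
\begin{align}
m=\big\lceil C_*(\log R)/L\big\rceil\,.
\end{align}
If $(F_S)$ has a certificate of size $R$ on $\cG$, then $\prob(\cG)\le e^{-L/20}$.
\end{theorem}

Informally, if a solution can be planted so that $m$ of its columns look ordinary, then excluding it
requires size $(p/s^2)^{\Omega(m)}$. No assumption is made on the spectrum of the kernel matrix or on
the dependence between its entries.

\subsection{Cliques in the thresholded covariance}

Let $\bX$ be pure noise, that is, let $\beta=0$ in (\ref{eq:model}). For $\tau\ge0$, let $G_\tau(n,p)$
be the graph on $[p]$ in which $i\neq j$ are adjacent when $\widehat\Sigma_{ij}\ge\tau/\sqrt n$. For
$\tau=0$ this is the spherical random geometric graph of density $1/2$. Its clique number is
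$O(\log p)$ when $n\gg\log^3p$ \cite{DGLU11}.

Given a graph, let $\bN$ be the adjacency matrix of its complement. There is no clique of size $s$
exactly when $\<\bN,\one_S\one_S^{\sT}\>\ge2$ for all $S$.

\begin{theorem}\label{thm:clique}
For every $a>0$ there is $c=c(a)>0$ with the following property. Let $s\le\sqrt p$ and let $\cK$ be a
relaxation of size $R\ge p$. Assume one of the following:
\begin{enumerate}
\item[$(i)$] the graph is $G_\tau(n,p)$ with $n\ge p^a$, and $\log R\le cL^2/(\tau^2+\log\log p)$;
\item[$(ii)$] the graph is $G(p,1/2)$, and $\log R\le cL^2$.
\end{enumerate}
Then $\inf_{\bM\in\cK}\<\bN,\bM\>\le1/R$ with probability $1-o(1)$.
\end{theorem}

For $s=p^{1/2-\delta}$ and bounded $\tau$, the theorem covers sizes up to
$p^{\Omega(\delta^2\log p/\log\log p)}$ in case $(i)$ and up to $p^{\Omega(\delta^2\log p)}$ in case
$(ii)$. Inspecting all sets of $O(\log p)$ vertices takes size $p^{O(\log p)}$, so the second bound has
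the right order in the exponent for fixed $\delta$. In case $(i)$, $s$ may be much larger than the
dimension $n$.

\begin{remark}\label{rem:sos}
The margin $1/R$ is small enough to cover the sum-of-squares hierarchy with the exact constraints
$x_ix_j=0$ on non-edges. Suppose that Theorem \ref{thm:clique} allows $R=p^{5D}$. It then gives a
pseudo-expectation $\tE$ of degree $4D$ on $\{0,1\}^p$ with $\tE\sum_ix_i=s$ and $\tE x_ix_j\le1/R$ on
non-edges. Hence $0\le\tE\prod_{i\in T}x_i\le1/R$ for every non-clique $T$ with $|T|\le2D$.

Set these moments to zero. The moment matrix indexed by the $M\le2p^D$ cliques of size at most $D$
changes by at most $M/R$ in norm. By M\"obius inversion, the uniform distribution on these cliques has
moment matrix $\succeq M^{-3}\id$. The average of the two functionals is therefore feasible at degree
$2D$, and its value is at least $s/2$. In case $(ii)$ this recovers the bound of \cite{BHK19}. Case
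$(i)$ gives its analogue for geometric graphs.
\end{remark}

\subsection{Arbitrary kernels}

Let $f$ and $f_0$ be measurable functions with values in $[-R,R]$, and define the kernel matrix
\begin{align}
A_{ij}=f(\bz_i,\bz_j)\quad(i\ne j)\,,\qquad A_{ii}=f_0(\bz_i)\,.
\end{align}
This includes every entrywise transformation of $\hbSigma$ that is bounded by $R$. Let $b(\beta)$ be a
median of the score $\<\bA,\one_S\one_S^{\sT}\>$ of the true support, in the model (\ref{eq:model})
with $\bv=\one_S/\sqrt s$.

\begin{theorem}\label{thm:kernel}
There are numerical constants $c,C>0$ with the following property. Assume $R\ge p$, $n\ge\log R$,
$L\ge C\log\log R$ and
\begin{align}
\beta\le\frac{c\,sL}{\sqrt{n\log R}}\,.
\end{align}
Then for any $f,f_0$ as above and any relaxation $\cK$ of size $R$, pure noise satisfies
$\val_{\cK}(\bA)\ge b(\beta)-1$ with probability $1-o(1)$.
\end{theorem}

So the relaxation assigns to noise essentially the score of a true spike. The additive $1$ is
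negligible, since the kernel may be rescaled up to magnitude $R$.

\subsection{The sparse eigenvalue}

For the linear kernel we can allow general noise and give a matching construction.

\begin{theorem}\label{thm:spca}
Let $\bX$ have i.i.d.\ entries from a fixed law with mean zero, variance one and finite fourth moment.
There are $c,C>0$, depending only on this law, with the following property. Assume
$p^2\le R\le e^{\min(n,sL)}$ and $L\ge C\log\log R$.
\begin{enumerate}
\item[$(i)$] Every relaxation $\cK$ of size $R$ satisfies, with probability $1-o(1)$,
\begin{align}
\frac1s\,\val_{\cK}(\hbSigma)\ge\frac{c\,s\log(p/s^2)}{\sqrt{n\log R}}\,.
\end{align}
\item[$(ii)$] If the law is sub-Gaussian, there is a relaxation $\cK$ of size at most $R$ that contains
$s\bv\bv^{\sT}$ for every $s$-sparse unit vector $\bv$ and satisfies, with probability $1-o(1)$,
\begin{align}
\frac1s\,\val_{\cK}(\hbSigma)\le\frac{C\,s\log p}{\sqrt{n\log R}}\,.
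\end{align}
\end{enumerate}
\end{theorem}

The two bounds have the same order when $s\le p^{1/2-\delta}$. For $R=p^D$ with $D$ fixed, this is also
the order of (\ref{eq:DM}). In particular, let $n^{1+\delta}\le p\le n^{O(1)}$ and
$\sqrt{n/\log p}\ll s\le\sqrt n$. In this range, every relaxation of polynomial size has
$\val_{\cK}(\hbSigma)/s\to\infty$ on pure noise, and so it cannot exclude a spike of any fixed strength.

Part $(ii)$ is the lazy certificate of Koiran and Zouzias \cite{KZ14} written as an SDP. Recovery
algorithms with the same tradeoff are given in \cite{DKWB19,dKNS20}. The bound in part $(i)$ has the
form of the lower bound of \cite{dKNS20} for polynomial tests of degree $\log R$.

\section{Intuition and proof strategy}\label{sec:strategy}

If we could evaluate (\ref{eq:cert}) on planted data, the left side would be negative and the right
side nonnegative. This is not allowed, because planted data lie outside $\cG$. The map $\bQ$ is
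arbitrary, and it can recognize a planted instance by exhaustive search.

A sum of functions of few columns cannot do this. If the solution is planted at random inside a set
$I$, then $l$ given columns all belong to it with probability at most $(s/|I|)^l$. Summing squares over
the choices of these columns, we find that terms of order $l$ are damped by $(s^2/|I|)^{l/2}$. Under
{\sf A2} they therefore have almost the same mean with and without planting. It is enough to replace
$\bQ$ by squares of such sums, since squares are nonnegative on all inputs. We do this by discarding
columns. This operation leaves the objective on the remaining columns unchanged, which is why the
kernel can be arbitrary.

The difficulty is the accuracy. It must be $1/{\rm poly}(R)$, while the degree must remain of order
$(\log R)/L$. An entropy argument shows that, once a few columns have been discarded, the square root
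$\bB$ of the averaged $\bQ$ has small total influence. Truncating $\bB$ at degree $d$ then has an error
that decays only polynomially in $d$. We instead discard a further block $V$ of columns and split
$\bB=\bK+\bK'$ according to the degree \emph{in the discarded variables}. The cross terms vanish exactly:
\begin{align}
\E_{\bz_V}\{\bB^{\sT}\bB\}=\E_{\bz_V}\{\bK^{\sT}\bK\}+\E_{\bz_V}\{\bK'^{\sT}\bK'\}\,.
\end{align}
Since $V$ is random, the part $\bK$ of low degree in $V$ nearly has low degree in the other variables
too. The second term is again positive semidefinite, with a smaller trace. We can therefore repeat the
step on it, and the error decays geometrically.

Several ingredients come from earlier work. Lee, Raghavendra and Steurer \cite{LRS15} introduced the
use of quantum entropy and random restrictions to approximate SDP factorizations by low-degree squares.
Kothari and Lin \cite{KL26} recently obtained exponential bounds for constraint satisfaction. Our
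Proposition \ref{prop:sos} belongs to this line of work. We prove it from scratch, but claim no priority
over \cite{KL26} for high-accuracy approximations of this kind. The truncated likelihood ratio in
Section \ref{sec:general} is the pseudo-calibration of \cite{BHK19}. Stability of a planted problem
under subsampling was used in \cite{HKP17} to compare sum-of-squares with spectral methods.

\section{Scope of the results}\label{sec:scope}

The results concern certification. They do not exclude all efficient tests, and they do not exclude
tests based on fine fluctuations of the value of a loose relaxation.

Some restriction on the dependence of $\cK$ on the data is necessary, since otherwise the inequality
to be proved could be added as a constraint. Particular data-dependent constraints can be treated as in
Remark \ref{rem:sos}.

Finally, we do not settle the proportional regime $p\asymp n\asymp s^2$ of \cite{DM16}. For polynomial
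size, Theorem \ref{thm:spca} requires $L\ge C\log\log p$, and its lower bound is smaller than
(\ref{eq:DM}) by a factor of order $\sqrt{(\log p)/L}$.

\section{Proof preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, and $o(1)$ refers to $p\to\infty$. For a matrix-valued function $\bB$ on
$\Omega^p$ we let $\|\bB\|_r=(\E\|\bB(\bz)\|_F^r)^{1/r}$. We write $\E\{\bB|\bz_I\}$ for the integral
over the columns outside $I$. It is defined everywhere when $\bB$ is bounded.

The Hoeffding decomposition is $\bB=\sum_{U\subseteq[p]}\bB_U$, where
$\bB_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\E\{\bB|\bz_T\}$. The component $\bB_U$ depends only on
$\bz_U$ and has mean zero in each of these columns. The influences are
\begin{align}
\Inf_j(\bB)=\sum_{U\ni j}\|\bB_U\|_2^2\,,\qquad
\Inf(\bB)=\sum_j\Inf_j(\bB)=\sum_U|U|\,\|\bB_U\|_2^2\,.
\end{align}
Thus $\Inf_j(\bB)$ is the squared distance from $\bB$ to the functions that do not depend on $\bz_j$.

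We say that $\bB$ has \emph{degree at most $t$ in $I$} if it is a finite sum of bounded functions, each
of which depends on at most $t$ of the columns in $I$. The dependence on the other columns is
unrestricted. We let $\SOS_t(I)$ be the set of finite sums of functions $\E\{\bK^{\sT}\bK|\bz_I\}$,
where $\bK$ takes values in $\reals^{R\times R}$ and has degree at most $t$ in $I$.

\subsection{Preliminary facts}

The first two lemmas are standard, see \cite{GPT13} and \cite{BDP15}.

\begin{lemma}\label{lem:duality}
Let $\cK$ be a relaxation of size $R$. There are $\bP_S\in\psd^{R+1}$ and a Borel map
$(\bA,b)\mapsto\bQ\in\psd^{R+1}$ such that $b-\<\bA,\one_S\one_S^{\sT}\>=\<\bQ,\bP_S\>$ for all $S$,
whenever $\val_{\cK}(\bA)\le b$.
\end{lemma}
\begin{proof}
Restrict to the smallest face of $\psd^R$ that contains $\cV\cap\psd^R$. We may then assume that $\cV$
contains a positive definite matrix. By strong duality there are $\bQ_0\succeq0$ and $\lambda\ge0$ with
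$b-\<\bA,\cA(\bY)\>=\<\bQ_0,\bY\>+\lambda$ for all $\bY\in\cV$. The pair of least norm is a
semialgebraic, hence Borel, function of $(\bA,b)$. Choose a feasible $\bY_S$ with
$\cA(\bY_S)=\one_S\one_S^{\sT}$, and set $\bP_S=\bY_S\oplus1$ and $\bQ=\bQ_0\oplus\lambda$.
\end{proof}

\begin{lemma}\label{lem:scale}
If $|F_S|\le R$, a certificate of size $R$ can be chosen with $\tr\bP_S\le R$ and $\tr\bQ(\bz)\le R$.
\end{lemma}
\begin{proof}
Compress all matrices to the sum of the ranges of the $\bP_S$. Let $\bP_*$ maximize the determinant
over the convex hull of the $\bP_S$. First-order optimality gives $\tr(\bP_*^{-1}\bP_S)\le R$. Replace
$\bP_S$ by $\bP_*^{-1/2}\bP_S\bP_*^{-1/2}$ and $\bQ$ by $\bP_*^{1/2}\bQ\bP_*^{1/2}$. The trace of the
latter is $\<\bQ,\bP_*\>$, which is a convex combination of the $F_S$. Finally, pad with zeros.
\end{proof}

The next fact is due to Bourgain \cite{Bou80}, see also \cite[Theorem 10.39]{OD14}. It is usually
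stated for scalar functions of $\bz_V$. To obtain the form below, fix the other columns, apply the
scalar bound to the inner product of $\bB$ with a standard Gaussian matrix, and integrate.

\begin{lemma}\label{lem:bourgain}
There is a numerical constant $C_1\ge1$ such that, for all $V\subseteq[p]$ and $d\ge0$,
\begin{align}
\Big\|\sum_{U:\,|U\cap V|\le d}\bB_U\Big\|_8\le C_1^d\,\|\bB\|_8\,.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $\bQ:\Omega^p\to\psd^R$ satisfy $\tr\bQ\le1$, and let $\alpha=\E\,\tr\bQ$. Set
$\bQ^I=\E\{\bQ|\bz_I\}$ and $H(I)=\E\,\tr(\bQ^I\log\bQ^I)$. Then, for $j\in I$,
\begin{align}
H(I)-H(I\setminus j)\ge\Inf_j\big((\bQ^I)^{1/2}\big)\,,\qquad
H([p])-H(\emptyset)\le\alpha\log(R/\alpha)\,.
\end{align}
\end{lemma}
\begin{proof}
Write $\bM=\bQ^I$ and $\bM'=\bQ^{I\setminus j}$. Since $\bM'$ is the average of $\bM$ over $\bz_j$,
its range contains that of $\bM$ almost surely, and
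\begin{align}
H(I)-H(I\setminus j)=\E\,\tr\big(\bM\log\bM-\bM\log\bM'-\bM+\bM'\big)\,.
\end{align}
For scalars, $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Apply this to each pair of eigenvalues of $\bM$ and
$\bM'$, weighted by the squared inner product of the eigenvectors. It shows that the trace above is at
least $\|\bM^{1/2}-\bM'^{1/2}\|_F^2$. As $\bM'$ does not depend on $\bz_j$, the first claim follows.

For the second, $H([p])\le0$ because the eigenvalues of $\bQ$ lie in $[0,1]$. The $R$ eigenvalues of
$\E\bQ$ sum to $\alpha$, so $-H(\emptyset)\le\alpha\log(R/\alpha)$ by concavity.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

The theorem follows from two propositions. The first says that a positive semidefinite function is
very close to a low-degree sum of squares after subsampling.

\begin{proposition}\label{prop:sos}
There is a numerical constant $C_0$ with the following property. Let $\bQ:\Omega^p\to\psd^R$ be
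measurable with $\tr\bQ\le1$. Let $\ell\ge\max(1,\log R)$, $\pi\in(8/p,1)$ and an integer $t\ge1$ satisfy
\begin{align}
(C_0\pi\ell)^t\le e^{-C_0\ell}\,.\label{eq:tcond}
\end{align}
Then there are $I\subseteq[p]$ with $|I|\ge\pi p/2$ and $\bG\in\SOS_t(I)$ such that
$\|\E\{\bQ|\bz_I\}-\bG\|_2\le2e^{-\ell}$.
\end{proposition}

The second provides a linear functional that separates a certificate from these sums of squares. We
extend $\bQ$ by zero outside $\cG$.

\begin{proposition}\label{prop:plant}
Assume {\sf A1}, $R\ge p$ and $m\ge q$. Let $(\bQ,\bP_S)$ be a certificate on $\cG$ with $\tr\bP_S\le R$
and $\tr\bQ\le R$. Suppose that each $\nu_S$ is supported on $\{-2\le F_S\le-1\}$, and that
$\chi_T(\nu_S)\le\kappa^{|T|}$ for $|T|\le m$, where $\kappa\ge1$. Let $I\subseteq[p]$ satisfy
$\eps\equiv(\kappa s^2/|I|)^{1/2}\le1/2$. Then there is a matrix-valued function $\bLambda(\bz_I)$ with
\begin{enumerate}
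\item[$(i)$] $\|\bLambda\|_2\le2R$;
\item[$(ii)$] $\E\<\bG,\bLambda\>\ge0$ for every $\bG\in\SOS_t(I)$ with $2t\le m$;
\item[$(iii)$] $\E\<\bQ,\bLambda\>\le-\prob(\cG)+4\eps+2R^{1+q/2}\eps^m$.
\end{enumerate}
\end{proposition}

We prove these in Sections \ref{sec:proofsos} and \ref{sec:proofplant}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
We take $C_*$ large in terms of $q$ and $C_0$. Note that $C_*\le L\le\log R$, so $m\ge C_*$.

There are at most $2\log R$ powers of two in $[1,R]$. Hence, for each $S$, one of them, $b_S$, satisfies
$\nu_S(-2b_S\le F_S\le-b_S)\ge1/(4\log R)$. Condition $\nu_S$ on this event, and divide $F_S$ and
$\bP_S$ by $b_S$. The marginal densities grow by a factor at most $4\log R$. After applying Lemma
\ref{lem:scale}, we are in the setting of Proposition \ref{prop:plant} with
$\kappa=16(\log R)^2e^{L/2}$.

Apply Proposition \ref{prop:sos} to $\bQ/R$, with $\ell=5\log R$, $\pi=e^{-L/4}$ and
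$t=\lfloor m/2\rfloor$. We have $\pi p\ge e^{3L/4}>8$. Since $L\ge C_*\log\log R$, we also have
$C_0\pi\ell\le e^{-L/5}$. Finally $tL/5\ge C_0\ell$ by the choice of $m$, so (\ref{eq:tcond}) holds.
We obtain $I$ and $\bG\in\SOS_t(I)$ with
\begin{align}
\big\|\E\{\bQ|\bz_I\}-\bG\big\|_2\le2R^{-4}\,,\qquad
\eps^2=\frac{\kappa s^2}{|I|}\le32(\log R)^2e^{-L/4}\le e^{-L/5}\,.
\end{align}
Since $\bLambda$ depends only on $\bz_I$, parts $(i)$ and $(ii)$ of Proposition \ref{prop:plant} give
$\E\<\bQ,\bLambda\>\ge-4R^{-3}$. Moreover $\eps^m\le R^{-C_*/10}$. Part $(iii)$ now yields
\begin{align}
\prob(\cG)\le4e^{-L/10}+2R^{1+q/2-C_*/10}+4R^{-3}\le e^{-L/20}\,,
\end{align}
where we used $R\ge e^L$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sos}}\label{sec:proofsos}

Set
\begin{align}
h=\lceil5\ell\rceil\,,\qquad d=\lceil72\ell\rceil\,,\qquad\gamma=\frac1{4h}\,,\qquad
a_i=1-2i\gamma\quad(0\le i\le h)\,.
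\end{align}
Then $a_h=1/2$, and (\ref{eq:tcond}) implies $\pi\le\gamma$ if $C_0$ is large. Give the columns
i.i.d.\ labels $\xi_j$, uniform on $[0,1]$. Let $I_u=\{j:\xi_j\le u\}$ and $I=I_\pi$.

We reveal the labels from the top down. Once those above $u$ are known, the labels in $I_u$ are
i.i.d.\ uniform on $[0,u]$. We write $\E_*$ for the expectation over the labels and over the auxiliary
levels $u_i$ introduced below. The symbol $\E$ and the norms refer to $\bz$ only.

\paragraph{The construction.}
Let $\bQ_0=\bQ$. At the start of round $i\in\{0,\dots,h-1\}$ the labels above $a_i$ are known, and we
hold a function $\bQ_i\succeq0$ of $\bz_{I_{a_i}}$ with $\tr\bQ_i\le1$. Draw $u_i$ uniformly from
$[a_i-\gamma,a_i]$, independently of everything else, and define
\begin{align}
\bB_i=\big(\E\{\bQ_i|\bz_{I_{u_i}}\}\big)^{1/2},\qquad V_i=I_{u_i}\setminus I_{a_{i+1}}\,,\qquad
\bK_i=\sum_{U:\,|U\cap V_i|\le d}(\bB_i)_U\,,\qquad\bK_i'=\bB_i-\bK_i\,.
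\end{align}
Let $\bQ_{i+1}=\E\{\bK_i'^{\sT}\bK_i'|\bz_{I_{a_{i+1}}}\}$. If $U\cap V_i\neq U'\cap V_i$, the product
$(\bB_i)_U^{\sT}(\bB_i)_{U'}$ integrates to zero over $\bz_{V_i}$. Therefore
\begin{align}
\E\{\bQ_i|\bz_{I_{a_{i+1}}}\}=\E\{\bK_i^{\sT}\bK_i|\bz_{I_{a_{i+1}}}\}+\bQ_{i+1}\,.
\end{align}
Both terms on the right are positive semidefinite. Hence $\tr\bQ_{i+1}\le1$, and the construction
continues. Since $I\subseteq I_{a_h}$, summing over the rounds gives
\begin{align}
\E\{\bQ|\bz_I\}=\sum_{i<h}\E\{\bK_i^{\sT}\bK_i|\bz_I\}+\E\{\bQ_h|\bz_I\}\,.\label{eq:telescope}
\end{align}

\paragraph{The remainder.}
Let $\alpha_i=\E\,\tr\bQ_i$. Condition for now on the state at the start of round $i$. Let $H$ be the
function of Lemma \ref{lem:entropy} for $\bQ_i$, and set $\psi(u)=\E_*H(I_u)$ for $0\le u\le a_i$. Each
element of $I_{a_i}$ lies in $I_u$ independently with probability $u/a_i$. Differentiating the
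polynomial $\psi$ and using Lemma \ref{lem:entropy}, we get
\begin{align}
\psi'(u)=\frac1u\,\E_*\sum_{j\in I_u}\big[H(I_u)-H(I_u\setminus j)\big]
\ge\E_*\,\Inf\Big(\big(\E\{\bQ_i|\bz_{I_u}\}\big)^{1/2}\Big)\,.
\end{align}
The same lemma gives $\psi(a_i)-\psi(0)\le\alpha_i\log(R/\alpha_i)$. Integrating over
$[a_i-\gamma,a_i]$, we conclude that
\begin{align}
\E_*\,\Inf(\bB_i)\le\gamma^{-1}\alpha_i\log(R/\alpha_i)\,.
\end{align}

Next, $\alpha_{i+1}=\sum_U\|(\bB_i)_U\|_2^2\,\one\{|U\cap V_i|>d\}$. Given $u_i$ and the labels above
it, $\bB_i$ is fixed, and each element of $I_{u_i}$ lies in $V_i$ with probability at most
$2\gamma/u_i\le4\gamma$. By Markov's inequality,
\begin{align}
\E_*\alpha_{i+1}\le\frac{4\gamma}{d}\,\E_*\Inf(\bB_i)\le\frac4d\,\alpha_i\log\frac R{\alpha_i}
\le\frac4d\big(6\ell\alpha_i+e^{-5\ell}\big)\le\frac{\alpha_i}3+\frac{e^{-5\ell}}2\,.
\end{align}
The third inequality uses $\log R\le\ell$ and $x\log(y/x)\le y$ with $y=e^{-5\ell}$.

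Removing the conditioning and iterating from $\alpha_0\le1$, we obtain $\E_*\alpha_h\le2e^{-5\ell}$.
Since $\|\bQ_h\|_F^2\le\tr\bQ_h$ pointwise,
\begin{align}
\E_*\big\|\E\{\bQ_h|\bz_I\}\big\|_2\le(2e^{-5\ell})^{1/2}\le e^{-\ell}/2\,.\label{eq:remainder}
\end{align}

\paragraph{The degree in $I$.}
Write $\bK_i=\bK_i^{\le}+\bK_i^{>}$, where $\bK_i^{\le}$ collects the components with $|U\cap I|\le t$.
Define
\begin{align}
\bG=\sum_{i<h}\E\big\{(\bK_i^{\le})^{\sT}\bK_i^{\le}\,\big|\,\bz_I\big\}\in\SOS_t(I)\,.
\end{align}

Condition on $u_i$ and on the labels above it, and fix $U\subseteq I_{u_i}$. Condition also on the set
$U'=U\cap(V_i\cup I)$. The labels of $V_i$ lie in an interval of length at least $\gamma$, so the
elements of $U'$ belong to $I$ independently, each with probability at most $\pi/\gamma$. Suppose that
$|U\cap V_i|\le d$ and $|U\cap I|>t$. Then at least $t$ of the first $\min(|U'|,d+t)$ elements of $U'$
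belong to $I$. This has probability at most $2^{d+t}(\pi/\gamma)^t$. As
$\sum_U\|(\bB_i)_U\|_2^2=\alpha_i\le1$, it follows that
\begin{align}
\E_*\|\bK_i^>\|_2^2\le2^{d+t}(\pi/\gamma)^t\,.\label{eq:tail}
\end{align}

We have $\|\bB_i\|_F\le1$ pointwise. Two applications of Lemma \ref{lem:bourgain} show that
$\|\bK_i\|_8$ and $\|\bK_i^{\le}\|_8$ are at most $C_1^{d+t}$. We now use the identity
$\bK^{\sT}\bK-(\bK^{\le})^{\sT}\bK^{\le}=\bK^{\sT}\bK^>+(\bK^>)^{\sT}\bK^{\le}$, together with
$\|\bK^>\|_4\le\|\bK^>\|_2^{1/3}\|\bK^>\|_8^{2/3}$. They give
\begin{align}
\big\|\bK_i^{\sT}\bK_i-(\bK_i^{\le})^{\sT}\bK_i^{\le}\big\|_2
\le2C_1^{d+t}\|\bK_i^>\|_4\le4C_1^{2(d+t)}\|\bK_i^>\|_2^{1/3}\,.
\end{align}
Recall that $h$, $d$ and $1/\gamma$ are $O(\ell)$. By (\ref{eq:tail}) and Jensen's inequality, there is
a numerical constant $C_2$ such that
\begin{align}
\E_*\sum_{i<h}\big\|\bK_i^{\sT}\bK_i-(\bK_i^{\le})^{\sT}\bK_i^{\le}\big\|_2
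\le e^{C_2\ell}(C_2\pi\ell)^{t/6}\le e^{-\ell}/2\,.
\end{align}
The last step follows from (\ref{eq:tcond}) when $C_0\ge6(C_2+2)$.

Together with (\ref{eq:telescope}) and (\ref{eq:remainder}), this gives
$\E_*\|\E\{\bQ|\bz_I\}-\bG\|_2\le e^{-\ell}$. The error is thus at most $2e^{-\ell}$ with probability at
least $1/2$. By Chebyshev's inequality, $|I|\ge\pi p/2$ with probability at least $1-4/(\pi p)>1/2$.
Some realization satisfies both conditions.\qed

\subsection{Proof of Proposition \ref{prop:plant}}\label{sec:proofplant}

The assumption $\eps\le1/2$ implies $|I|\ge s$. Let $S$ be a uniformly random subset of $I$ of size
$s$, and set $\rho=s/|I|$. Then $\prob_S(T\subseteq S)\le\rho^{|T|}$ and
$\eps^2=\kappa\rho s=\kappa\rho^2|I|$.

For $T\subseteq S$ with $|T|\le m$, let $w_{S,T}$ be the Hoeffding component, indexed by $T$, of the
density of $\nu_S|_T$. Thus $\|w_{S,T}\|_2^2\le\kappa^{|T|}$. Define
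\begin{align}
W_S=\sum_{T\subseteq S,\ |T|\le m}w_{S,T}\,,\qquad\bLambda=\E_S\{W_S\,\bP_S\}\,.
\end{align}
The marginals of $\nu_S$ are consistent, so $\E\{W_S|\bz_T\}=\sum_{T'\subseteq T}w_{S,T'}$ is the
density of $\nu_S|_T$ whenever $|T|\le m$. Let $\E_{\nu_S}$ denote the expectation when $\bz_S\sim\nu_S$
and the other columns are independent with law $\mu$. Then
\begin{align}
\E\{\phi\,W_S\}=\E_{\nu_S}\phi\qquad\mbox{for every $\phi$ of degree at most $m$ in $S$.}
\label{eq:reproduce}
\end{align}

For part $(i)$, the Hoeffding component of $\bLambda$ indexed by $T$ is
$\E_S\{\one\{T\subseteq S\}\,w_{S,T}\bP_S\}$. Since $\|\bP_S\|_F\le R$, its norm is at most
$R\rho^{|T|}\kappa^{|T|/2}$. By orthogonality,
\begin{align}
\|\bLambda\|_2^2\le R^2\sum_{l\le m}\binom{|I|}{l}(\rho^2\kappa)^l\le R^2e^{\eps^2}\le4R^2\,.
\end{align}

For part $(ii)$, let $\bK$ have degree at most $t$ in $I$. The function $\<\bK^{\sT}\bK,\bP_S\>$ is
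nonnegative everywhere and has degree at most $2t\le m$ in $S$. By (\ref{eq:reproduce}),
\begin{align}
\E\big\<\E\{\bK^{\sT}\bK|\bz_I\},\bLambda\big\>=\E_S\,\E_{\nu_S}\<\bK^{\sT}\bK,\bP_S\>\ge0\,.
\end{align}

For part $(iii)$, let $g=\sum_Ug_U$ be the indicator of $\cG$. Then $g_\emptyset=\prob(\cG)$ and
$\sum_U\|g_U\|_2^2\le1$. By (\ref{eq:cert}), and because $F_SW_S$ depends only on $\bz_S$,
\begin{align}
\E\<\bQ,\bLambda\>=\E_S\,\E\{gF_SW_S\}=\E_S\sum_{U\subseteq S}\E\{g_UF_SW_S\}\,.
\end{align}
If $|U|\le m-q$, then {\sf A1} and (\ref{eq:reproduce}) show that the summand equals
$\E_{\nu_S}\{g_UF_S\}$. For $U=\emptyset$ this is at most $-\prob(\cG)$. For the other such $U$, its
absolute value is at most $2\E_{\nu_S}|g_U|\le2\kappa^{|U|/2}\|g_U\|_2$. These terms contribute at most
\begin{align}
2\sum_{l\ge1}\rho^l\kappa^{l/2}\binom{|I|}{l}^{1/2}\le2\sum_{l\ge1}\eps^l\le4\eps\,.
\end{align}

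It remains to treat $g^S\equiv\sum_{U\subseteq S,\,|U|>m-q}g_U$. We have
$\E_S\|g^S\|_2^2\le\rho^{m-q}$ and $\|W_S\|_2^2\le\sum_{l\le m}(s\kappa)^l/l!\le e(s\kappa)^m$. Hence
\begin{align}
\E_S\big|\E\{g^SF_SW_S\}\big|\le R\big(e\rho^{-q}\eps^{2m}\big)^{1/2}\le2R^{1+q/2}\eps^m\,,
\end{align}
where we used $1/\rho\le p\le R$.\qed

\section{Proof of Theorems \ref{thm:clique}, \ref{thm:kernel} and \ref{thm:spca}}
\label{sec:applications}

In each lower bound we combine Lemma \ref{lem:duality} with Theorem \ref{thm:general}, taking $q=2$ and
$R^2$ in place of $R$. So we must check that $|F_S|\le R^2$, and verify {\sf A2} for
\begin{align}
m=\big\lceil2C_*(\log R)/L\big\rceil\le4C_*(\log R)/L\,.\label{eq:m}
\end{align}
We assume throughout that $p$ is large. The hypotheses imply $L\to\infty$, so $e^{-L/20}=o(1)$.

\subsection{Proof of Theorem \ref{thm:clique}}

Take $F_S=R\<\bN,\one_S\one_S^{\sT}\>-1$. Then $|F_S|\le R^2$, and $F_S=-1$ when $S$ is a clique. This
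family has a certificate on the event that the infimum in the theorem exceeds $1/R$. In both cases
$\log p\le\log R\le cL^2$, which implies $L\ge C_*\log\log R^2$ for large $p$. It remains to plant a
clique.

\paragraph{The graph $G(p,1/2)$.}
Let $\bz_i$ be uniform on $\{0,1\}^p$, and join $i$ to $j$ when $\bz_i(j)=\bz_j(i)$. This graph is
$G(p,1/2)$. Let $\nu_S$ be the law of $\bz_S$ conditioned on $S$ being a clique. Its marginal on a set
$T$ of size $l$ is the law of $\bz_T$ conditioned on $T$ being a clique, so
$\chi_T(\nu_S)=2^{\binom l2}$. This is at most $e^{Ll/2}$ for $l\le L$, and $m\le L$ by (\ref{eq:m}) if
$c$ is small.

\paragraph{The graph $G_\tau(n,p)$.}
The hypotheses imply $\tau^2\le\log p$ and $m\le\log p$ if $c$ is small. We start from the incoherent
vectors of DeVore \cite{DeV07}. Choose a prime $r$ with $\sqrt n/3\le r\le\sqrt{n-1}$, and let
$k=\lceil2/a\rceil$. There are $r^{k+1}\ge s$ polynomials of degree at most $k$ over ${\mathbb F}_r$.
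Assign a different one to each $i\in S$, and let $\bc_i\in\reals^{r^2}\subset\reals^n$ be the indicator
of its graph, divided by $\sqrt r$. These are unit vectors with $0\le\<\bc_i,\bc_j\>\le k/r$ for
$i\ne j$.

Let $\be$ be a unit vector orthogonal to $\reals^{r^2}$. Put $\lambda=(\tau+1)/\sqrt n$ and
$\by_i=\sqrt n\,(\sqrt{1-\lambda}\,\bc_i+\sqrt\lambda\,\be)$. With $B=\tau+1+3k$, we have
\begin{align}
\|\by_i\|^2=n\,,\qquad(\tau+1)\sqrt n\le\<\by_i,\by_j\>\le B\sqrt n\quad(i\neq j)\,.
\end{align}
Let $\sigma=1/\log p$, and let $\nu_S$ be the law of
\begin{align}
\bz_i=\sqrt{1-\sigma^2}\,\bO\by_i+\sigma\bg_i\,,\qquad i\in S\,,\label{eq:plantgeo}
\end{align}
where $\bO$ is a Haar orthogonal matrix and the $\bg_i$ are independent standard Gaussian vectors. By
Gaussian tail bounds and a union bound, with probability $1-o(1)$ all pairs satisfy
\begin{align}
\<\bz_i,\bz_j\>\ge(1-\sigma^2)(\tau+1)\sqrt n-O\big(\sigma\sqrt{n\log p}\big)\ge\tau\sqrt n\,.
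\end{align}
On this event $S$ is a clique.

Now fix $T\subseteq S$ with $|T|=l\le m$. The matrix with columns $(\bO\by_i)_{i\in T}$ has the law of
$\bO_l\bU^0$. Here $\bO_l$ is a uniform $n\times l$ matrix with orthonormal columns, and $\bU^0$ is the
upper triangular Cholesky factor of the Gram matrix of $(\by_i)_{i\in T}$. Since $lB^2=o(\sqrt n)$,
induction on the Cholesky recursion gives
\begin{align}
|U^0_{ii}-\sqrt n|\le1\,,\qquad|U^0_{ij}|\le\frac{B\sqrt n+4lB^2}{\sqrt n-1}\le2B\quad(i<j)\,.
\end{align}

A standard Gaussian $n\times l$ matrix has the law of $\bO_l\bU$, by the Bartlett decomposition. Here
$\bU$ is upper triangular and independent of $\bO_l$, with independent entries $U_{ij}\sim\normal(0,1)$
for $i<j$ and $U_{ii}^2$ chi-squared with $n-i+1$ degrees of freedom. Let
$\cE=\{\max_{i\le j}|U_{ij}-U^0_{ij}|\le\sigma\}$. The density of $U_{ii}$ is bounded below by a
numerical constant on $[\sqrt n-2,\sqrt n+2]$. Therefore
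$\prob(\cE)\ge(c_1\sigma e^{-5B^2})^{l^2}$ for a numerical $c_1>0$.

Let $\nu'$ be the law obtained from (\ref{eq:plantgeo}) on $T$ by replacing $\bO_l\bU^0$ with
$\bO_l\bU$ and conditioning on $\cE$. Without the conditioning this law would be $\mu^{\otimes T}$, so
$\de\nu'/\de\mu^{\otimes T}\le1/\prob(\cE)$.

Both $\nu_S|_T$ and $\nu'$ are mixtures, over $(\bO_l,\bU)$ given $\cE$, of Gaussian laws with
covariance $\sigma^2\id$. Corresponding means are at distance at most $\|\bU-\bU^0\|_F\le l\sigma$. By
joint convexity of $(x,y)\mapsto x^2/y$, we get $\int(\de\nu_S|_T/\de\nu')^2\,\de\nu'\le e^{l^2}$.
Consequently
\begin{align}
\chi_T(\nu_S)\le e^{l^2}/\prob(\cE)\le\exp\big\{K(\tau^2+\log\log p)\,l^2\big\}
\end{align}
for some $K=K(a)$. If $c$ is small, (\ref{eq:m}) gives $K(\tau^2+\log\log p)\,m\le L/2$. This proves
{\sf A2}.\qed

\subsection{Proof of Theorem \ref{thm:kernel}}

Take $F_S=b(\beta)-1-\<\bA,\one_S\one_S^{\sT}\>$, so that $|F_S|\le2Rs^2+1\le R^2$. Let $\nu_S$ be the
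law of $\bz_S$ in (\ref{eq:model}) with $\bv=\one_S/\sqrt s$. Then $\nu_S(F_S\le-1)\ge1/2$ by the
definition of a median.

Put $\theta^2=\beta/s$. Given $\bu$, the columns in $S$ are i.i.d.\ $\normal(\theta\bu,\id_n)$. Let
$\bu'$ be an independent copy of $\bu$. For $|T|=l$ with $l^2\theta^4\le1/2$,
\begin{align}
\chi_T(\nu_S)=\E\,e^{l\theta^2\<\bu,\bu'\>}=(1-l^2\theta^4)^{-n/2}\le e^{nl^2\theta^4}\,.
\end{align}
By assumption $\theta^4\le c^2L^2/(n\log R)$ and $n\ge\log R$. If $c$ is small, (\ref{eq:m}) gives
$m^2\theta^4\le1/2$ and $nm\theta^4\le L/2$. So {\sf A2} holds, and the event
$\{\val_{\cK}(\bA)\le b(\beta)-1\}$ has probability $o(1)$.\qed

\subsection{Proof of Theorem \ref{thm:spca}}

In this section $K$ denotes constants that depend only on the law of an entry $z$.

\paragraph{The lower bound.}
Let $\varphi(x)=({\rm sgn}\,x-\E\,{\rm sgn}\,z)/2$. Then $|\varphi|\le1$, $\E\varphi(z)=0$, and
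$\zeta\equiv\E\{z\varphi(z)\}=\E|z|/2>0$. Define $\theta>0$ by $\theta^4=L/(nm)$, and note that
$\theta\le1$. To sample from $\nu_S$, draw independent signs $u_1,\dots,u_n$. Then draw the entries
$X_{kj}$, $j\in S$, independently, with density $1+\theta u_k\varphi$ relative to the law of $z$. Put
$y=\theta^2\E\varphi(z)^2\le\theta^2$. For $|T|=l\le m$,
\begin{align}
\chi_T(\nu_S)=\Big(\frac{(1+y)^l+(1-y)^l}2\Big)^n\le\cosh(ly)^n\le e^{nl^2\theta^4/2}\le e^{Ll/2}\,.
\end{align}

Let $Y_S=\<\hbSigma,\one_S\one_S^{\sT}\>/s$ and $b=(s-1)\theta^2\zeta^2/4$. The assumption
$p^2\le R\le e^{sL}$ implies $s\ge2$. Together with (\ref{eq:m}), it gives
\begin{align}
b\sqrt n\ge\frac{sL}{K\sqrt{\log R}}\ge\frac{\sqrt{\log R}}K\to\infty\,.\label{eq:blarge}
\end{align}
Under $\nu_S$ the rows are i.i.d., and $\E_{\nu_S}Y_S=4b$. Write
$s^{-1/2}\sum_{j\in S}X_{kj}=\sqrt s\,\theta\zeta u_k+e_k$. Given $u_k$, the variable $e_k$ is centered
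and has fourth moment at most $K$. Hence ${\rm Var}_{\nu_S}(Y_S)\le K(1+s\theta^2)/n=o(b^2)$, and
$\nu_S(Y_S\ge2b)=1-o(1)$.

Let $\overline Y_S$ be defined like $Y_S$ after clipping the entries of $\hbSigma$ to
$[-p^3/\sqrt n,p^3/\sqrt n]$. Under the null law and under $\nu_S$, the entries of $\sqrt n\,\hbSigma$
have means in $[0,\sqrt L]$ and variances at most $K$. So in both cases no entry is clipped, with
probability $1-o(1)$.

The family $F_S=1-\overline Y_S/b$ satisfies $|F_S|\le p^4\le R^2$ by (\ref{eq:blarge}), and we have
verified {\sf A2} for it. It has a certificate on the event that $\val_{\cK}(\hbSigma)\le sb$ and no
entry is clipped. Therefore $\val_{\cK}(\hbSigma)>sb$ with probability $1-o(1)$. By (\ref{eq:blarge}),
this is part $(i)$.

\paragraph{The upper bound.}
Let $k=\lfloor\log R/\log p\rfloor$. Then $2\le k\le s$ and $k\log p\le n$. Let $\mathcal D$ be the set
of sums $\bM=\sum_{|T|=k}\bM_T$ with $\tr\bM=1$, where $\bM_T\succeq0$ is supported on $T\times T$. Put
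$\lambda=(s-1)/(k-1)\le2s/k$ and
\begin{align}
\cK=\big\{s\big(\lambda\bM-(\lambda-1)\,{\rm diag}(\bM)\big):\ \bM\in{\mathcal D}\big\}\,.
\end{align}
This set has size $k\binom pk\le p^k\le R$. Let $\bv$ be a unit vector supported in $S$, let $T$ be a
uniform $k$-subset of $S$, and let $\bv_T$ be $\bv$ with the entries outside $T$ set to zero. Then
$\bM=(s/k)\E\{\bv_T\bv_T^{\sT}\}$ belongs to $\mathcal D$ and is mapped to $s\bv\bv^{\sT}$.

Finally, by \cite[Remark 5.40]{Ver12} and a union bound over $T$, with probability $1-o(1)$,
\begin{align}
\frac1s\val_{\cK}(\hbSigma)\le2\lambda\max_{|T|=k}\|\hbSigma_{T,T}\|_{op}
\le\frac{Ks}k\sqrt{\frac{k\log p}n}\le\frac{2Ks\log p}{\sqrt{n\log R}}\,.
\end{align}
This is part $(ii)$.\qed

\end{document}
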